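# A Linear–Geometric Dichotomy for Belief Pooling and Relative Utilitarianism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study social welfare functions when agents and society maximize subjective expected utility, with non-atomic beliefs on a standard Borel state space, at least four agents, and at least four outcomes. The central axiom asks that any two agents' beliefs can be replaced by a common one, chosen without regard to the other agents, with no effect on society's preferences. The other axioms are symmetry across states, anonymity, continuity, independence of redundant outcomes, and monotonicity when all beliefs coincide. If all beliefs have the same null events, the axioms have exactly two solutions. Both add the agents' normalized utility functions. One takes the arithmetic mean of their beliefs and the other the normalized geometric mean. If null events may differ, only the first solution remains.

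---

Mongin (1995) showed that a society of subjective expected utility maximizers with diverse beliefs and tastes cannot itself maximize subjective expected utility, respect the Pareto principle, and avoid dictatorship. Two rival theories keep society Bayesian and weaken the Pareto principle.

The first is linear. Gilboa, Samet, and Schmeidler (2004) apply the principle only to acts whose distribution over outcomes is undisputed. They deduce that beliefs and utility functions are both combined linearly. Brandl (2021) determines the weights by comparing different profiles. His axioms single out *belief-averaging and relative utilitarianism* (BARU), under which society holds the arithmetic mean of the beliefs and adds the utility functions after scaling them to range one.

The second is geometric. Mongin and Pivato (2020) observe that agents can agree on a probability only because they lack different pieces of information, in which case society should not adopt it. Dietrich (2021) instead requires aggregation to commute with Bayesian updating and obtains a geometric mean of the beliefs.

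Each theory rests on an axiom that the other formula violates. Neither says whether the two formulas have a common basis, or whether a society unconvinced by both axioms has further options. There is no shortage of candidates, since every power mean of densities defines a way to pool beliefs.

This paper derives the two formulas from a single set of axioms. We impose no Pareto condition on profiles with heterogeneous beliefs and no condition on updating. Suppose that there are at least four agents and four outcomes, and that all beliefs are non-atomic measures on a standard Borel space with the same null events. Theorem 1 shows that exactly two social welfare functions satisfy the six axioms listed in the abstract. One is BARU. The other, *geometric averaging and relative utilitarianism* (GARU), differs from it only in using the normalized geometric mean of the beliefs. Under these axioms, the restricted Pareto condition and consistency with updating are therefore exhaustive alternatives: a society that gives up one must satisfy the other.

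| | Main condition on heterogeneous beliefs | Society's belief | Weights of the agents |
|---|---|---|---|
| Gilboa et al. (2004) | restricted Pareto | linear | undetermined |
| Brandl (2021) | restricted monotonicity | linear | equal |
| Dietrich (2021) | consistency with updating | geometric | may depend on tastes |
| Theorem 1(a) | compromise | linear or geometric | equal |

*Table 1. The main result and its closest predecessors.*

**Discussion of the axioms.** The central axiom is called *compromise*. It says that any two agents have a belief which they could both adopt, keeping their own tastes, without changing society's preferences, whatever the other agents' preferences are. They can thus settle a factual dispute before they meet the rest of the group. The axiom does not say where this belief lies. It adapts the substitution property by which Kolmogorov (1930) and Nagumo (1930) characterized means of real numbers.

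On the real line, substitution allows an infinite-dimensional family of means. We combine it with *neutrality*, the requirement that the names of states do not matter. With non-atomic beliefs, neutrality implies that pooling is unaffected when an event is subdivided in proportions on which everyone agrees. Together with continuity and symmetry among the agents, this reduces the family to two members.

A single profile tells the two solutions apart. The following is a version, with positive probabilities, of the horse race that Brandl (2021) adapts from Mongin and Pivato (2020).

**Example 1.** Two agents with the same tastes assign the winning probabilities $(0.1,0.4,0.5)$ and $(0.4,0.1,0.5)$ to three horses. Each is indifferent between betting on and against the third horse. BARU gives this horse probability $1/2$ and is indifferent too. GARU gives it probability $5/9$ and bets on it, since each rival is doubted by one of the agents.

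Under our axioms, these are the only two possible answers, and the answer given here determines society's preferences at every profile.

Sections 1 and 2 set out the model and the axioms, and Section 3 states the results. Section 4 examines the role of each axiom, Section 5 covers earlier work, and Section 6 concludes. The longer proofs are collected in the appendix.

## 1. Preferences and Social Welfare Functions

The **states** form an uncountable standard Borel space $\Omega$, such as $[0,1]$. A **belief** is a countably additive probability measure on $\Omega$ without atoms. Beliefs carry the total variation distance. Let $\Pi^*$ be the set of all beliefs, and let $\Pi_\mu$ be the set of beliefs with the same null events as a given belief $\mu$. The **domain** $\Pi$ is either $\Pi_\mu$ or $\Pi^*$.

The **outcomes** form a measurable space $O$ with measurable singletons and $|O|\ge4$. **Acts** are measurable maps from $\Omega$ to $O$. **Utility functions** are bounded measurable real functions on $O$, identified when they differ by a constant. They form a vector space of dimension at least three with norm $\|u\|=\sup u-\inf u$. The elements of its unit sphere $\mathcal U$ are called **tastes**. When we evaluate a taste, we use the version with infimum $0$ and supremum $1$. Two tastes $u,v$ are linearly independent exactly when $u\ne\pm v$. The indicator function of an outcome $z$ is $1_z$.

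We write $[\pi,u]$ for the relation that ranks acts $f$ by $\int (u\circ f)\,d\pi$. If $u=0$, it is **complete indifference**. Otherwise, the relation determines $\pi$ and the taste $u/\|u\|$. Let $\bar{\mathcal R}$ be the set of these relations with $\pi\in\Pi$.

The set $I$ of **agents** is finite, with $|I|\ge4$. A **profile** is an element $P=(\succcurlyeq_i)_{i\in I}$ of $\bar{\mathcal R}^I$. Agents who are not completely indifferent are **concerned**. Their set is $I_P$, and their beliefs and tastes are $\pi_i$ and $u_i$. The profile $P_{\sim i}$ results from making agent $i$ completely indifferent. A **social welfare function** (SWF) is a map $\Phi\colon\bar{\mathcal R}^I\to\bar{\mathcal R}$.

For a probability vector $\theta$, the **linear pool** of beliefs $(\pi_i)$ with weights $\theta$ is $\sum_i\theta_i\pi_i$. On $\Pi_\mu$, the **geometric pool** is the belief whose density is proportional to
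$$\prod_i\Big(\frac{d\pi_i}{d\mu}\Big)^{\theta_i}.$$
It is unchanged if $\mu$ is replaced by another element of $\Pi_\mu$. Weights are equal unless specified. The SWFs **BARU** and **GARU** map $P$ to
$$\Big[\pi,\ \sum_{i\in I_P}u_i\Big],$$
where $\pi$ is, respectively, the linear and the geometric pool of $(\pi_i)_{i\in I_P}$. Both return complete indifference if $I_P$ is empty.

## 2. Axioms for Social Welfare Functions

The first two axioms drive the result on beliefs.

**Compromise.** For all distinct agents $i,j$, beliefs $\pi_i,\pi_j\in\Pi$, and tastes $u_i,u_j$, there is $\pi\in\Pi$ such that
$$\Phi\big([\pi_i,u_i],[\pi_j,u_j],P_{-ij}\big)=\Phi\big([\pi,u_i],[\pi,u_j],P_{-ij}\big)$$
for all preferences $P_{-ij}$ of the other agents. We call such a $\pi$ a *compromise*.

A **relabeling** is a bimeasurable bijection $\tau$ of $\Omega$ whose push-forward $\tau_*$ maps $\Pi$ onto itself. It acts on preferences by $\tau[\pi,u]=[\tau_*\pi,u]$, and on profiles agent by agent.

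**Neutrality.** $\Phi(\tau P)=\tau\Phi(P)$ for all profiles $P$ and relabelings $\tau$.

The next two axioms are modeled on those of Dhillon and Mertens (1999) and Brandl (2021).

**Common-belief monotonicity.** Suppose that all concerned agents in $P$ have the same belief, and let $i\in I_P$. If both $\Phi(P_{\sim i})$ and $\succcurlyeq_i$ weakly prefer $f$ to $g$, so does $\Phi(P)$. The conclusion is strict if either premise is.

This axiom is silent as soon as two beliefs differ. Where it applies, it is somewhat stronger than Brandl's restricted monotonicity, whose premise is that $\Phi(P_{\sim i})$ is indifferent between $f$ and $g$.

A finite set $O'\subset O$ is **spanning** for $P$ if, for each $x\in O$, the vector $(u_i(x))_{i\in I_P}$ is a convex combination of the vectors $(u_i(y))_{i\in I_P}$ with $y\in O'$. Every outcome is then as good as some lottery over $O'$, the same lottery for all agents.

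**Independence of redundant outcomes.** Let $O'$ be spanning for both $P$ and $P'$. If every agent ranks the acts with values in $O'$ in the same way in the two profiles, so does society.

The last two axioms are familiar.

**Anonymity.** Permuting the agents' preferences does not change $\Phi(P)$.

**Continuity.** Let the profiles $P^k$ and $P$ have the same concerned agents, whose beliefs and tastes in $P^k$ converge to those in $P$. If $\Phi(P)$ is not complete indifference, then neither is $\Phi(P^k)$ for large $k$, and society's belief and taste converge to those of $\Phi(P)$.

We hold the concerned agents fixed because BARU and GARU both jump when an agent becomes concerned.

## 3. Characterization of Linear and Geometric Averaging

The first result concerns beliefs alone. A **mean** on $\Pi$ is a continuous binary operation $\oplus$ that is idempotent, commutative, and bisymmetric:
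$$a\oplus a=a,\qquad a\oplus b=b\oplus a,\qquad (a\oplus b)\oplus(c\oplus d)=(a\oplus c)\oplus(b\oplus d).$$
A binary operation is **neutral** if it commutes with $\tau_*$ for every relabeling $\tau$.

**Proposition 1.** *The only neutral means on $\Pi_\mu$ are the linear pool and the geometric pool. The only neutral mean on $\Pi^*$ is the linear pool.*

The proposition does not assume differentiability, monotonicity, or that the pooled density at a state is computed from the individual densities at that state.

The proof first uses neutrality to reduce the problem to finite simplices, linked by the operation of splitting a coordinate. It then shows that the mean is cancellative and constructs coordinates on each simplex in which the mean is the midpoint. Comparing different splittings shows that these coordinates are homogeneous of some degree $\gamma$, and that $t^\gamma+(1-t)^\gamma$ must be constant. This leaves $\gamma=1$ and $\gamma=0$, which give the two pools.

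The second result concerns tastes. It is a variant of the theorem of Dhillon and Mertens (1999) and of Brandl's (2021) result for identical beliefs. We prove it because we need it at all common-belief profiles, including those with equal or opposite tastes.

**Proposition 2.** *Let $\Phi$ satisfy common-belief monotonicity, independence of redundant outcomes, neutrality, anonymity, and continuity. If all concerned agents in $P$ have the belief $\pi$, then $\Phi(P)=[\pi,\sum_{i\in I_P}u_i]$.*

Compromise connects the two propositions. For agents with equal tastes, compromises define a neutral mean. For agents with different tastes, they turn out to be pools of the same kind, and independence of redundant outcomes makes the weights equal. Repeated compromises then move any profile towards a common-belief profile without changing society's preferences.

**Theorem 1.** *Let $|I|\ge4$ and $|O|\ge4$. Consider the axioms of compromise, neutrality, common-belief monotonicity, independence of redundant outcomes, anonymity, and continuity.*

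*(a) On the domain $\Pi_\mu$, an SWF satisfies them if and only if it is BARU or GARU.*

*(b) On the domain $\Pi^*$, an SWF satisfies them if and only if it is BARU.*

The theorem covers all profiles in the domain. In particular, an SWF cannot pool linearly for some tastes or group sizes and geometrically for others.

The **restricted Pareto condition** requires social indifference between two acts whenever all agents are indifferent between them and each of the acts has the same distribution under all concerned agents' beliefs. For a measurable likelihood function $h\colon\Omega\to(0,1]$, updating replaces $[\pi,u]$ by $[\pi^h,u]$, where $d\pi^h$ is proportional to $h\,d\pi$. An SWF is **consistent with updating** if updating all agents by $h$ updates society by $h$.

**Corollary 1.** *An SWF on the domain $\Pi_\mu$ that satisfies the six axioms has exactly one of two properties: it satisfies the restricted Pareto condition, or it is consistent with updating.*

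*Proof.* The formulas show that BARU has the first property and GARU the second. Example 1 shows that GARU lacks the first. In the same example, take the likelihoods $(1,\frac12,\frac12)$. The agents' probabilities for the third horse become $5/11$ and $5/14$, whereas updating the linear pool gives $2/5$. This is not their average, so BARU lacks the second property. ∎

Proposition 1 also yields a Kolmogorov–Nagumo theorem for opinion pooling that involves no tastes.

**Corollary 2.** *For $n\ge2$, let $F_n\colon\Pi_\mu^n\to\Pi_\mu$ be continuous and symmetric, commute with relabelings, and satisfy $F_n(a,\dots,a)=a$. Suppose that the value of $F_n$ is unchanged when two arguments $a,b$ are both replaced by $F_2(a,b)$. Then either all $F_n$ are linear pools or all are geometric pools.*

## 4. Independence of the Axioms

Each of the following SWFs on $\Pi_\mu$ satisfies five of the axioms. Each differs from BARU and GARU and so violates the sixth. Society's utility function is $\sum_{i\in I_P}u_i$ unless stated otherwise.

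**Function 1 (Square-root pooling).** Society's density is proportional to $\big(\sum_{i\in I_P}\sqrt{d\pi_i/d\mu}\big)^2$. In Example 1, the third horse gets probability $10/19$. Compromise fails.

**Function 2 (A distinguished event).** Fix an event $E$ with $0<\mu(E)<1$. Average separately the probabilities of $E$, the beliefs conditional on $E$, and the beliefs conditional on its complement. The same operation applied to two agents yields a compromise. Neutrality fails.

**Function 3 (Reversed tastes).** Combine the linear pool with the utility function $-\sum_{i\in I_P}u_i$. Common-belief monotonicity fails.

**Function 4 (Taste-dependent weights).** Fix an outcome $x$ and pool linearly with weights proportional to $1+u_i(x)$. Weighted averages are compromises. Independence of redundant outcomes fails.

**Function 5 (A favored expert).** Pool linearly, counting the belief of agent 1 twice. Anonymity fails.

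**Function 6 (Unattained suprema).** Suppose that $O$ is infinite. Pool linearly, counting an agent's belief twice if the agent has no best outcome. No profile with such an agent has a finite spanning set, so independence of redundant outcomes holds. Continuity fails.

We do not know whether continuity can be dropped when $O$ is finite. With only two agents, Function 1 satisfies all six axioms. We leave the cases $|I|=3$ and $|O|=3$ open.

## 5. Related Literature on Preference Aggregation and Opinion Pooling

The model comes from Brandl (2021), as does the method of showing that weights depend only on an agent's own preferences and then removing this dependence through redundant outcomes. Common-belief monotonicity is a form of Dhillon's (1998) extended Pareto condition. Dietrich (2021) characterizes linear-geometric rules in an Anscombe–Aumann setting, with weights that may vary with the profile of tastes. Sprumont (2019) keeps the full Pareto principle and gives up a social belief, so his rule lies outside our model. Peitler and Schlag (2026) give recent characterizations of relative utilitarianism under risk.

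The statistical literature shows the same division as the economic one. Linear pools are characterized by commuting with marginalization (McConway, 1981). Geometric pools are characterized, among pools computed state by state, by commuting with updating (Genest, 1984). Genest and Zidek (1986) survey both approaches.

Substitution and associativity have also been used. Chambers (2008) studies a substitution axiom for voting rules. On a fixed finite state space, Neyman and Roughgarden (2021) characterize a large family of associative pools, which correspond to proper scoring rules. Thapa, Darijani, Beyerer, and Staab (2026) obtain the linear pool from associativity, assuming that the result is a convex combination whose coefficients depend only on given weights. Corollary 2 assumes no functional form and leaves two rules.

Proposition 1 has a differential-geometric antecedent. Chentsov (1982) showed that the affine connections on probability simplices that are invariant under Markov embeddings form a one-parameter family. Its flat members are the mixture and exponential connections (see Amari and Nagaoka, 2000), whose geodesic midpoints are our two pools. That theory starts from a connection, which a merely continuous mean does not provide, and our proof does not use it. Bauer, Bruveris, and Michor (2016) show, for the Fisher metric, that invariance under relabeling a continuum can replace Markov invariance. The idea of representing cancellative bisymmetric means by midpoints goes back to Aczél (1948) and, beyond one dimension, to Sigmon (1970). Lemma 3 proves the version we need.

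## 6. Discussion

**What compromise excludes.** The axiom lets a pair's beliefs matter only through one summary belief. A society that gives less credence to two experts because they disagree with each other would reject it. The theorem shows that, under the other five axioms, every rule besides BARU and GARU must use more information about some pair than one belief can convey.

**Tastes and beliefs.** The axiom does not ask the two agents to adopt a common taste. Relative utilitarianism would fail that requirement. Conflicting tastes partly cancel, so their sum may have a smaller range than the sum of two equal tastes.

**Disagreement about what is possible.** The geometric pool has no continuous extension to mutually singular beliefs. This is the reason for the difference between the two parts of Theorem 1. Under our axioms, a society that must accommodate arbitrary disagreement about null events has to average linearly.

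# APPENDIX: Proofs

We use the following known results.

1. *Isomorphism theorem* (Kechris, 1995, Theorem 17.41). Given non-atomic probability measures on two standard Borel spaces, some bimeasurable bijection carries one to the other.
2. *Aczél's theorem* (Aczél, 1948; Aczél and Dhombres, 1989, Chapter 17). Let $\oplus$ be a continuous, idempotent, commutative, bisymmetric operation on a real interval that is strictly increasing in each argument. Then there is a continuous, strictly increasing $\psi$ with $\psi(x\oplus y)=\frac12(\psi(x)+\psi(y))$.
3. *Invariance of domain.* A continuous injective map from an open subset of $\mathbb R^d$ to $\mathbb R^d$ is open.
4. *Lyapunov's theorem.* A finite non-atomic measure with values in $\mathbb R^d$ has convex range.
5. *Harsanyi's theorem* (Harsanyi, 1955, in the form of De Meyer and Mongin, 1995). Let $(W,W_1,W_2)$ be a map into $\mathbb R^3$ with convex range. Suppose that $W(f)\ge W(g)$ whenever $W_k(f)\ge W_k(g)$ for $k=1,2$, strictly if one of these inequalities is strict. Then $W=\alpha W_1+\beta W_2+\text{const}$ for some $\alpha,\beta>0$.

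We also use two elementary facts about Euclidean space. An open set that is closed under midpoints is convex. A continuous midpoint-preserving map on a convex set is affine.

## A. Implications of Neutrality

If $\Pi=\Pi^*$, fix an arbitrary belief $\mu$. Let $\Delta_m$ be the set of strictly positive probability vectors in $\mathbb R^m$. Let $D_m$ be $\Delta_m$ if $\Pi=\Pi_\mu$, and its closure if $\Pi=\Pi^*$. We identify $\Delta_2$ with $(0,1)$ through the first coordinate.

An **$m$-frame** $\rho=(\rho_1,\dots,\rho_m)$ consists of the conditionals of some belief in $\Pi_\mu$ on the cells $E_1,\dots,E_m$ of a partition into non-null events. For $p\in D_m$, put $p\rho=\sum_kp_k\rho_k$. A **refinement map** between simplices is a composition of permutations of coordinates and of maps that split one coordinate $p_k$ into $rp_k$ and $(1-r)p_k$, for a fixed $r\in(0,1)$. Refinement maps are injective.

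Pairs $(p\rho,q\rho)$ with $p,q\in\Delta_m$ are dense in $\Pi_\mu^2$, as $m$ and $\rho$ vary, because densities can be approximated by positive simple functions. If $\mu$ varies too, they are dense in $(\Pi^*)^2$. Indeed, any two beliefs $a,b$ are limits of their proper convex combinations, which lie in $\Pi_{(a+b)/2}$.

**Lemma 1.** *Let $*$ be a neutral binary operation on $\Pi$. There are operations on the sets $D_m$, also written $*$, such that $(p\rho)*(q\rho)=(p*q)\rho$ for every $m$-frame $\rho$. They commute with refinement maps.*

*Proof.* Given two $m$-frames, apply the isomorphism theorem cell by cell. This yields a bijection carrying the cells and conditionals of the first frame to those of the second. It takes one element of $\Pi_\mu$ to another and is therefore a relabeling.

Let $\sigma=(p\rho)*(q\rho)$, and let $A,B\subset E_k$ satisfy $0<\rho_k(A)=\rho_k(B)<1$. Splitting $E_k$ along $A$ and along $B$ gives two frames, and hence a relabeling that fixes every $\rho_l$ and maps $A$ onto $B$. By neutrality it fixes $\sigma$, so $\sigma(A)=\sigma(B)$.

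Cutting $E_k$ into equally likely pieces now gives $\sigma(A)=\rho_k(A)\sigma(E_k)$ whenever $\rho_k(A)\in(0,1)$ is rational. Approximation by subsets and supersets extends this to all events $A\subset E_k$. Thus $\sigma=r\rho$ for some $r\in D_m$. By the first paragraph, $r$ does not depend on the frame. The last claim follows because a refinement map describes the same belief in a reordered or finer frame. ∎

For the rest of this section, $\oplus$ is a neutral mean on $\Pi$. The induced operations on the $D_m$ are continuous and inherit the three identities of a mean.

### A.1 Midpoint Coordinates

**Lemma 2.** *Let $c,x,y\in\Delta_m$. If $c\oplus x=c\oplus y$, then $x=y$. Moreover, $c\oplus x\in\Delta_m$.*

*Proof.* **Step 1.** For lists of beliefs whose length is a power of two, define $M(a)=a$ and
$$M(a_1,\dots,a_{2N})=M(a_1,\dots,a_N)\oplus M(a_{N+1},\dots,a_{2N}).$$
The function $M$ is symmetric. For two arguments, this is commutativity. For longer lists, induction allows permutations within each half, and bisymmetry allows exchanging the second and third quarters. These generate all permutations.

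By idempotence, writing a list twice does not change $M$. So $M$ depends only on the relative frequencies of the entries. We call its value the *mixture* with these dyadic weights. By construction, a mixture of mixtures is the mixture with the compounded weights.

Say that $b$ *contains* $a$ if $b$ is a mixture that gives positive weight to $a$. This relation is transitive.

**Step 2.** Fix an $m$-frame and identify vectors with beliefs. We show that every $b\in\Delta_m$ contains every $a\in\Delta_m$.

First let $m=2$. Take $d=j/N\in(0,1)$ with $N$ a power of two. Split the first cell into $j$ equally likely parts and the second into $N-j$ such parts. In the resulting $N$-frame, $d$ is the uniform vector. The equal mixture of the $N$ cyclic shifts of the vector representing $a$ is invariant under cyclic shifts, so it is uniform. Hence $d$ contains $a$.

For general $b$, choose dyadic numbers $0<d<b<d'<1$. The sets $d\oplus\Delta_2$ and $d'\oplus\Delta_2$ are intervals. They include $d$ and $d'$, respectively, and share the point $d\oplus d'$. So $b$ belongs to one of them. It therefore contains $d$ or $d'$, and hence $a$.

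For general $m$, pass from $a$ to $b$ by rescaling one coordinate at a time and renormalizing. Consecutive beliefs lie in a common 2-frame, so transitivity gives the claim.

**Step 3.** Suppose that $c\oplus x=c\oplus y$. By Step 2, there is $\delta=2^{-k}\le\frac12$ such that $x$ and $y$ are both mixtures giving weight at least $2\delta$ to $c$. Let $z_t$ be the mixture with weight $1-t$ on $x$ and $t$ on $y$.

Take $t\in\{0,\delta,\dots,1-\delta\}$. In $z_t$, set aside weight $\delta$ on $x$, and expand the remaining occurrences of $x$ and $y$ into the two mixtures just chosen. Then $c$ has weight at least $2\delta(1-\delta)\ge\delta$. Weight $\delta$ on each of $c$ and $x$ is equivalent to weight $2\delta$ on $c\oplus x=c\oplus y$. So the weight set aside can be moved from $x$ to $y$. Undoing the expansion gives $z_t=z_{t+\delta}$. It follows that $x=z_0=z_1=y$.

Finally, $x\mapsto c\oplus x$ is continuous and injective on $\Delta_m$. By invariance of domain, its image is open in the affine hull of $\Delta_m$, so it contains no boundary point of the simplex. ∎

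**Lemma 3.** *For each $m\ge2$, there is a homeomorphism $\psi_m$ from $\Delta_m$ onto an open convex subset of $\mathbb R^{m-1}$ such that $\psi_m(p\oplus q)=\frac12(\psi_m(p)+\psi_m(q))$.*

*Proof.* By invariance of domain, it suffices to find a continuous injective map satisfying the identity.

Let $m=2$. By Lemma 2, the difference $(c\oplus y)-(c\oplus x)$ has constant sign on the connected set of triples $(c,x,y)$ with $x<y$. Adding the differences for $c=x$ and $c=y$ gives $y-x$, so the sign is positive. Aczél's theorem applies.

Now let $m\ge3$ and argue by induction.

**Step 1.** A *chart at $p$* is a continuous injective map $\Psi$ from an open convex neighborhood of $0\in\mathbb R^{m-1}$ to $\Delta_m$ such that $\Psi(0)=p$ and $\Psi(\frac{\xi+\eta}2)=\Psi(\xi)\oplus\Psi(\eta)$. We construct one at every $p$.

The sets
$$X=\{q: q_{m-1}/q_m=p_{m-1}/p_m\},\qquad Y=\{q:(q_1,\dots,q_{m-1})\text{ is proportional to }(p_1,\dots,p_{m-1})\}$$
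are the images of $\Delta_{m-1}$ and $\Delta_2$ under refinement maps, and $X\cap Y=\{p\}$. By induction, they have continuous bijective parametrizations $x$ and $y$ that turn midpoints into $\oplus$. We take these to be defined on open convex neighborhoods of $0$ in $\mathbb R^{m-2}$ and $\mathbb R$, with $x(0)=y(0)=p$. Put
$$\Psi(\xi_1,\xi_2)=x(\xi_1)\oplus y(\xi_2).$$
Bisymmetry gives the required identity.

For injectivity, suppose that $\Psi(\xi)=\Psi(\eta)$. Applying $q\mapsto p\oplus q$ repeatedly gives $\Psi(2^{-k}\xi)=\Psi(2^{-k}\eta)$. Put $\zeta=2^{-k}(\xi-\eta)$, with $k$ so large that $\pm\zeta$ are in the domain. Then
$$\Psi(\zeta)\oplus\Psi(2^{-k}\eta)=p\oplus\Psi(2^{-k}\xi),$$
so $\Psi(\zeta)=p$ by Lemma 2. That is, $x(\zeta_1)\oplus y(\zeta_2)=x(\zeta_1)\oplus x(-\zeta_1)$. Cancelling again gives $y(\zeta_2)=x(-\zeta_1)\in X\cap Y$. Hence $\zeta=0$.

**Step 2.** Fix a chart $\Psi$ at some $p$, and let $U$ be its image, which is open. The map $Tq=p\oplus q$ is injective, preserves $\oplus$, and satisfies $T\Psi(\xi)=\Psi(\xi/2)$. So $B=\bigcup_kT^{-k}(U)$ is open and closed under $\oplus$. For $q\in B$, define
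$$\psi_m(q)=2^k\Psi^{-1}(T^kq)$$
for any sufficiently large $k$. This does not depend on $k$. The map $\psi_m$ is continuous and injective on $B$ and turns $\oplus$ into midpoints.

It remains to show that $B=\Delta_m$. Let $r\in\Delta_m$ be in the closure of $B$. In a chart at $r$, the preimage of $B$ is open and convex and has $0$ in its closure. It is therefore closed under halving. So there is $q\in B$ with $q'=r\oplus q\in B$. For large $k$, the point
$$r'=\Psi\big(2^{-k}(2\psi_m(q')-\psi_m(q))\big)$$
is defined, and $r'\oplus T^kq=T^kq'=T^kr\oplus T^kq$. Lemma 2 gives $T^kr=r'\in U$, so $r\in B$. Thus $B$ is both open and closed in the connected set $\Delta_m$. ∎

### A.2 The Two Pools

**Lemma 4.** *Either $\oplus$ is the linear pool on every $\Delta_m$, or it is the geometric pool on every $\Delta_m$.*

*Proof.* Call a continuous function $\ell\colon\Delta_m\to\mathbb R$ *$\oplus$-affine* if $\ell(p\oplus q)=\frac12(\ell(p)+\ell(q))$. These are exactly the affine functions of $\psi_m$. Composition with a refinement map preserves this property. Call $\ell$ *odd* if it changes sign when the first two coordinates are exchanged.

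**Step 1.** We show that the odd $\oplus$-affine functions on $\Delta_m$ are the multiples of one function $\ell_m$, which has the sign of $p_1-p_2$.

In the coordinates $\psi_m$, exchanging $p_1$ and $p_2$ is an affine involution other than the identity. It fixes $\psi_m(\{p:p_1=p_2\})$. This set has dimension $m-2$: it is a point if $m=2$, and an injective affine image of $\psi_{m-1}(\Delta_{m-1})$ otherwise. So the fixed set of the involution is a hyperplane.

The midpoint of any point and its image lies in this hyperplane. Hence an affine function is odd exactly when it vanishes there. Such functions form a one-dimensional space. A non-zero one vanishes only where $p_1=p_2$, so it has constant sign on the connected set where $p_1>p_2$.

The function $\ell_m$ is symmetric in $p_3,\dots,p_m$. Indeed, a transposition of these coordinates multiplies it by a positive number whose square is one.

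**Step 2.** Let $(x,y,z)\in\Delta_3$ and $r,s,t\in(0,1)$. There are positive continuous functions $C_m$, $b$, and $K_m$ such that
$$\ell_m(x,y,zw)=C_m(w)\,\ell_3(x,y,z)\qquad(m\ge4,\ w\in\Delta_{m-2}),\tag{1}$$
$$\ell_4\big(ts,\ t(1-s),\ (1-t)s,\ (1-t)(1-s)\big)=b(t)\,\ell_2(s,1-s),\tag{2}$$
$$\ell_m\big(rx,\ ry,\ (1-r)x,\ (1-r)y,\ zw'\big)=K_m(r,w')\,\ell_3(x,y,z)\qquad(m\ge5,\ w'\in\Delta_{m-4}).\tag{3}$$
To see this, view each left side as a function of $(x,y,z)$ or of $(s,1-s)$. It is $\oplus$-affine and odd and has the correct sign, so Step 1 applies. Step 1 also shows that $C_m$ is symmetric.

Write $\ell(x,y)=\ell_3(x,y,1-x-y)$. Equations (1) and (2) give
$$\ell(ts,t(1-s))=b(t)\,a(s),\qquad\text{where } a(s)=\frac{\ell_2(s,1-s)}{C_4(s,1-s)}.\tag{4}$$
Here $a(s)\ne0$ for $s\ne\frac12$. Insert $(x,y,z)=(ts,t(1-s),1-t)$ into (3), and evaluate both sides by (1) and (4). This gives
$$C_m\left(\frac{\big((1-r)ts,\ (1-r)t(1-s),\ (1-t)w'\big)}{1-rt}\right)=K_m(r,w')\,\frac{b(t)}{b(rt)},\tag{5}$$
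first for $s\ne\frac12$ and then for all $s$ by continuity.

Every point of $\Delta_{m-2}$ occurs as the argument on the left, and the right side does not involve $s$. So $C_m$ is unchanged by transfers of mass between its first two coordinates. By symmetry, the same holds for any two coordinates. Finitely many transfers connect any two points, so $C_m$ is constant for $m\ge5$.

The function $C_4$ is constant as well. Indeed, $\ell_5(x,y,z_1,z_2/2,z_2/2)$ is a constant multiple of $\ell_4(x,y,z_1,z_2)$ by Step 1, and of $\ell(x,y)$ by (1). Permuting coordinates, we conclude that
$$p\mapsto\ell(p_i,p_j)\ \text{ is $\oplus$-affine on $\Delta_m$ for all $m\ge3$ and $i\ne j$.}\tag{6}$$

**Step 3.** For $m=5$, equation (5) reads $b(rt)=K(r)b(t)$ with $K$ positive and continuous. Exchanging $r$ and $t$ shows that $b$ is proportional to $K$, so $K(rt)=K(r)K(t)$. Hence $b(t)$ is proportional to $t^\gamma$ for some real $\gamma$. By (4), $\ell$ is homogeneous of degree $\gamma$.

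For fixed $s\ne\frac12$, the map $t\mapsto(ts,t(1-s),1-t)$ is a refinement map. So (4) shows that $t\mapsto t^\gamma$ is $\oplus$-affine on $\Delta_2$. The point $t\oplus(1-t)$ is invariant under exchanging the two coordinates and thus equals $\frac12$. Therefore
$$t^\gamma+(1-t)^\gamma=2\left(\tfrac12\right)^\gamma\qquad\text{for all }t\in(0,1).$$
Unless $\gamma\in\{0,1\}$, this contradicts the strict convexity or strict concavity of $t^\gamma$.

**Step 4.** By (6), the function $\ell(p_1,p_2)+\ell(p_2,p_3)+\ell(p_3,p_1)$ is $\oplus$-affine on $\Delta_4$. It is odd, and it vanishes where $p_1\ne p_2=p_3$. By Step 1, it is zero.

Extend $\ell$ to $(0,\infty)^2$ by homogeneity and put $h(x)=\ell(x,1)$. The identity just proved gives $\ell(x,y)=h(x)-h(y)$. Homogeneity then gives
$$h(xy)=h(y)+y^\gamma h(x).$$
If $\gamma=0$, continuity implies that $h$ is a multiple of the logarithm. If $\gamma=1$, exchanging $x$ and $y$ gives $(y-1)h(x)=(x-1)h(y)$, so $h$ is a multiple of $x-1$. In both cases $h\ne0$.

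By (6), the mean averages all differences $p_i-p_j$ if $\gamma=1$, and all logarithms $\log(p_i/p_j)$ if $\gamma=0$. This identifies it on $\Delta_m$ for $m\ge3$. The case $m=2$ follows because both pools commute with refinement maps. ∎

*Proof of Proposition 1.* The linear pool is a neutral mean on either domain. The geometric pool satisfies the three identities, and it is neutral because it does not depend on the reference measure. For any number $n$ of arguments, it is continuous by Hölder's inequality and the bound $|x^{1/n}-y^{1/n}|^n\le|x-y|$ for $x,y\ge0$.

Conversely, Lemma 4 and density prove the claim for $\Pi_\mu$. For $\Pi^*$, the induced operation must be continuous on $D_2=[0,1]$. Under geometric pooling, $\varepsilon\oplus(1-\varepsilon)=\frac12$, whereas $\varepsilon^2\oplus(1-\varepsilon)\to0$ as $\varepsilon\to0$. So the linear case holds for every $\mu$, and density finishes the proof. ∎

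## B. Implications of Monotonicity and Independence of Redundant Outcomes

Say that tastes $u,u'$ **match at** distinct outcomes $x,y,z$ if
$$u(x)=u'(x)=0,\qquad u(y)=u'(y)=1,\qquad u(z)=u'(z).$$
Then $1_z\ne\pm u,\pm u'$. Consider two profiles with the same two concerned agents and the same beliefs, and with tastes $(u,1_z)$ and $(u',1_z)$. Every outcome other than $z$ has a utility vector on the segment from $(0,0)$ to $(1,0)$. So $\{x,y,z\}$ is spanning for both profiles, and independence of redundant outcomes applies to them.

The next lemma will be used for the weights of tastes and for those of beliefs.

**Lemma 5.** *Let $R$ be a positive continuous function on pairs of linearly independent tastes. Suppose that*

*(i) $R(u,w)=R(u,v)R(v,w)$ for linearly independent $u,v,w$, and*

*(ii) $R(u,1_z)=R(u',1_z)$ whenever $u,u'$ match at $x,y,z$.*

*Then $R=1$.*

*Proof.* Linearly independent triples are dense, so (i) extends to pairwise independent triples. For arbitrary tastes $u,v$, put $Q(u,v)=R(u,w)/R(v,w)$, where $w\ne\pm u,\pm v$. By (i), two independent choices of $w$ give the same value. Two opposite choices can be compared through a third. So $Q$ is well defined, extends $R$, and satisfies (i) for all triples. In particular, $Q(u,v)=1$ defines an equivalence relation. By (ii), matching tastes are equivalent.

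Let $\mathcal U_{xy}$ be the set of tastes with $u(x)=0$ and $u(y)=1$. Given $u,u'\in\mathcal U_{xy}$, choose distinct $z,z'\notin\{x,y\}$. Some $u''\in\mathcal U_{xy}$ agrees with $u$ at $z$ and with $u'$ at $z'$, so $u$ and $u'$ are equivalent.

Two sets $\mathcal U_{xy}$ intersect if their index pairs differ in only one position, and such changes connect all ordered pairs of distinct outcomes. Hence all tastes that attain their infimum and supremum are equivalent. They are dense in $\mathcal U$, so $R=1$ by continuity. ∎

We write $S=\sum_{i\in I_P}u_i$ from now on.

**Lemma 6.** *Let $\Phi$ be continuous. Fix a non-empty set of concerned agents and their beliefs. Suppose that society's taste is $S/\|S\|$ for all tastes with $S\ne0$. Then society is completely indifferent whenever $S=0$.*

*Proof.* Suppose that $S=0$ and that society has a taste $w$. Fix a concerned agent $i$. There is at most one outcome whose removal changes $\sup u_i$, and at most one whose removal changes $\inf u_i$. Let $x$ be any other outcome.

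Changing $u_i(x)$ slightly within $[0,1]$ preserves the normalization and makes $S$ a non-zero multiple of $1_x$. Continuity gives $w=\pm1_x$. But there are at least two such outcomes, and their indicator functions are linearly independent. This is a contradiction. ∎

*Proof of Proposition 2.* **Step 1.** The profile without concerned agents is fixed by all relabelings. By the isomorphism theorem, no belief is. So neutrality forces complete indifference at this profile.

Now let the concerned agents share the belief $\pi$, and suppose that $\Phi(P_{\sim i})=[\pi,w']$ for some $i\in I_P$. Consider the vector of expected utilities of an act under $\Phi(P)$, $\Phi(P_{\sim i})$, and $\succcurlyeq_i$. Its range is convex: by Lyapunov's theorem, any convex combination of its values at $f$ and $g$ is attained by an act equal to $f$ on some event and to $g$ elsewhere. Common-belief monotonicity and Harsanyi's theorem give
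$$\Phi(P)=[\pi,\ \alpha w'+\beta u_i]\qquad\text{for some }\alpha,\beta>0.\tag{7}$$
This proves the claim for one concerned agent, and for two with equal tastes.

**Step 2.** For two concerned agents with independent tastes $u,v$, equation (7) gives $\Phi(P)=[\pi,R(u,v)u+v]$ for a unique $R(u,v)>0$. The function $R$ is continuous. By anonymity, it does not depend on which agents are concerned.

For three agents with linearly independent tastes, society's utility function is $\theta_1u_1+\theta_2u_2+\theta_3u_3$ with positive coefficients. Applying (7) to each agent gives $\theta_i/\theta_j=R(u_i,u_j)$. This is condition (i) of Lemma 5.

Let $u,u'$ match at $x,y,z$. For the tastes $(u,1_z)$, society's utility function $w$ satisfies
$$\frac{w(z)-w(x)}{w(y)-w(x)}=u(z)+\frac1{R(u,1_z)}.$$
The left side is determined by society's ranking of acts with values in $\{x,y,z\}$. So independence of redundant outcomes gives condition (ii), and $R=1$. Lemma 6 covers opposite tastes and completes the case of two agents.

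**Step 3.** Let there be $n\ge3$ concerned agents, and assume the claim for $n-1$. By (7), $\Phi(P)=[\pi,w]$, where for every concerned $i$
$$w=\alpha_i(S-u_i)+\beta_iu_i\qquad\text{with }\alpha_i,\beta_i>0.\tag{8}$$
Suppose that $S\ne0$. If the tastes span at least three dimensions, choose $i,j$ such that $S,u_i,u_j$ are linearly independent. Comparing (8) for $i$ and $j$ gives $\beta_i=\alpha_i$, so $w$ is a positive multiple of $S$.

Such profiles are dense. Continuity therefore gives the same conclusion whenever $S\ne0$, provided that $w\ne0$. If $w=0$, then $S=(1-\beta_i/\alpha_i)u_i$ for all $i$. Each $u_i$ then equals $\pm S/\|S\|$. So $\|S\|$ is a positive integer, and $u_i=S/\|S\|$ for some $i$. For this agent, $1-\beta_i/\alpha_i=\|S\|\ge1$, which is impossible. Finally, Lemma 6 covers $S=0$. ∎

## C. Implications of Compromise

We record a standard fact about repeated averaging.

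**Lemma 7.** *Let $\theta$ be a strictly positive probability vector on the vertices of a finite connected graph. Attach a number $\xi_i$ to each vertex. In each round, run through the edges $\{i,j\}$ in a fixed order and replace both $\xi_i$ and $\xi_j$ by $(\theta_i\xi_i+\theta_j\xi_j)/(\theta_i+\theta_j)$. Then all numbers converge to the initial value of $\sum_i\theta_i\xi_i$.*

*Proof.* One round applies a stochastic matrix that is positive on the diagonal and on all edges. This matrix is irreducible and aperiodic, with stationary distribution $\theta$. ∎

Let $\Phi$ satisfy the six axioms. Consider two agents with preferences $[a,u]$ and $[b,v]$, where $u\ne-v$, and let $c$ be a compromise for them. When nobody else is concerned, Proposition 2 shows that society's preferences are $[c,u+v]$. So the compromise is unique and equals society's belief. Denote it by $a*_{uv}b$.

By anonymity, this belief does not depend on the two agents' names, and $a*_{uv}b=b*_{vu}a$. The operation $*_{uv}$ is neutral and idempotent, and it is continuous in $(a,b,u,v)$.

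**Lemma 8.** *Either all operations $*_{uv}$ with $u\ne-v$ are the linear pool, or $\Pi=\Pi_\mu$ and all are the geometric pool.*

*Proof.* **Step 1.** Let four concerned agents have the taste $u$ and beliefs $a,b,c,d$, and abbreviate $*_{uu}$ by $*$. Let the pairs $\{1,2\}$ and $\{3,4\}$ adopt their compromises, and then the pairs $\{1,3\}$ and $\{2,4\}$. Everyone ends with the belief $(a*b)*(c*d)$. By Proposition 2, this is society's belief at the original profile. Reversing the two stages gives $(a*c)*(b*d)$. So $*_{uu}$ is a neutral mean.

By Proposition 1, it is one of the two pools. Since $\mathcal U$ is connected and $a*_{uu}b$ is continuous in $u$, it is the same pool for all $u$. Call it $\oplus$.

**Step 2.** Fix $u\ne-v$, and give the four agents the tastes $u,u,v,v$. The same two sequences of compromises show that
$$(a\oplus b)*_{uv}(c\oplus d)=(a*_{uv}c)\oplus(b*_{uv}d).\tag{9}$$
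By Lemma 1, $*_{uv}$ induces operations on the $D_m$. Represent $p\in D_m$ by the vector $(p_k)$ in the linear case and by $(\log p_k)$ in the geometric case, subtracting a constant so that the entries sum to zero. In these coordinates, $\oplus$ is the midpoint and refinement maps are affine.

By (9) and continuity, $*_{uv}$ is an affine function of the pair of its arguments. By idempotence, it has the form $(\xi,\eta)\mapsto A\xi+(\mathrm{Id}-A)\eta$. The linear map $A$ commutes with permutations of coordinates.

The difference $e_k-e_l$ of two unit vectors spans the $(-1)$-eigenspace of a transposition, so it is an eigenvector of $A$. Permutations carry these vectors into each other, so they share one eigenvalue. Since they span the space, $A$ is multiplication by a scalar $\lambda(u,v)$. Compatibility with refinement maps shows that this scalar does not depend on $m$. The function $\lambda$ is continuous, and $\lambda(u,u)=\frac12$.

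**Step 3.** Let $u_1,u_2,u_3$ be tastes with non-zero sum, no two of them opposite. Suppose that $\lambda(u_1,u_2)$ and $\lambda(u_2,u_3)$ lie in $(0,1)$. Choose a strictly positive probability vector $\theta$ such that
$$\lambda(u_i,u_j)=\frac{\theta_i}{\theta_i+\theta_j}\tag{10}$$
for $(i,j)=(1,2)$ and $(2,3)$. We show that (10) also holds for $(1,3)$.

Give three agents these tastes and arbitrary beliefs in a common 2-frame, with coordinates $\xi_1,\xi_2,\xi_3$. Let the pairs $\{1,2\}$ and $\{2,3\}$ compromise in turn. Society's preferences never change, and by Lemma 7 all coordinates converge to $\sum_i\theta_i\xi_i$. By Proposition 2 and continuity at the limit profile, society's belief has the coordinate $\sum_i\theta_i\xi_i$. A compromise between agents 1 and 3 must preserve this expression for all $\xi$. This gives (10) for $(1,3)$.

**Step 4.** Let $u,v$ be independent, and let $w_t$ be the normalization of $(1-t)u+tv$ for $t\in[0,1]$. No non-empty sum of these tastes is zero. By uniform continuity, there are $0=t_0<\dots<t_n=1$ with $\lambda(w_{t_k},w_{t_{k+1}})\in(0,1)$ for all $k$. Applying Step 3 successively to $(u,w_{t_k},w_{t_{k+1}})$ shows that $\lambda(u,v)\in(0,1)$.

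So $R=\lambda/(1-\lambda)$ is positive and continuous on independent pairs. By Step 3, it satisfies condition (i) of Lemma 5.

For condition (ii), let $u,u'$ match at $x,y,z$, and fix distinct beliefs $a,b$ in a 2-frame. With either $(u,1_z)$ or $(u',1_z)$ as tastes, society strictly prefers $y$ to $x$. Its belief is thus determined by its ranking of acts with values in $\{x,y\}$. By independence of redundant outcomes, this belief is the same in both profiles, so $\lambda(u,1_z)=\lambda(u',1_z)$.

Lemma 5 gives $\lambda=\frac12$. Hence $*_{uv}$ and $\oplus$ agree on every frame, and for every choice of $\mu$ if $\Pi=\Pi^*$. By density and continuity, they agree on $\Pi$. ∎

*Proof of Theorem 1.* Let $\Phi$ satisfy the axioms, and let $\oplus$ be the pool from Lemma 8. All pools below are of this kind. Call a pair of tastes *regular* if $a\oplus b$ is a compromise for agents with these tastes, for all beliefs $a,b$. By Lemma 8, all pairs that are not opposite are regular.

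**Step 1.** Consider a profile with $S\ne0$ in which the regular pairs form a connected graph on the concerned agents. Let these pairs repeatedly adopt the pool of their two beliefs. Society's preferences never change.

At every stage, each agent holds a weighted pool of the original beliefs, and a compromise averages two weight vectors. By Lemma 7, all weight vectors converge to the uniform vector. Weighted pools are continuous in the weights. In the geometric case, this follows by dominated convergence, since a weighted geometric mean of densities is at most their sum. So all beliefs converge to the equally weighted pool $\pi$. Proposition 2 and continuity at the limit profile give $\Phi(P)=[\pi,S]$.

**Step 2.** Let $c$ be a compromise for $[a,u]$ and $[b,-u]$. Add a third agent with preferences $[a,v]$, where $v\ne\pm u$. Step 1 applies both before and after the compromise. So the pools of $(a,b,a)$ and $(c,c,a)$ coincide. For either kind of pool, this implies $c=a\oplus b$.

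Thus opposite pairs are regular too, and Step 1 covers all profiles with $S\ne0$. Lemma 6 covers those with $S=0$ and some concerned agent, and Proposition 2 covers the profile without concerned agents. Hence $\Phi$ is BARU or GARU, and the latter requires $\Pi=\Pi_\mu$.

**Step 3.** Conversely, consider BARU on either domain or GARU on $\Pi_\mu$. Anonymity is immediate. Neutrality and continuity follow from the properties of the pools noted in the proof of Proposition 1. The pool of two beliefs is a compromise for them. At a common-belief profile, society's expected utility is the sum of the agents' expected utilities, which gives common-belief monotonicity.

Finally, if $O'$ is spanning, each concerned agent's taste attains the values $0$ and $1$ on $O'$. The agents' rankings of acts with values in $O'$ therefore determine who is concerned, their beliefs, and their tastes on $O'$. These data determine society's ranking of the same acts. So independence of redundant outcomes holds. ∎

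*Proof of Corollary 2.* Write $a\oplus b=F_2(a,b)$. The substitutions in Step 1 of Lemma 8 give $F_4(a,b,c,d)=(a\oplus b)\oplus(c\oplus d)$. Since $F_4$ is symmetric, $\oplus$ is a neutral mean, and Proposition 1 identifies it. As in Step 1 of the preceding proof, repeated substitutions leave $F_n$ unchanged while all its arguments converge to their pool $\pi$. By continuity, its value is $F_n(\pi,\dots,\pi)=\pi$. ∎
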